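\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LCS}{\mathsf{LCS}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\begin{document}

\title{Decoding Near-Optimal Reed-Solomon Codes from $o(n)$ Deletions Is Quasi-Polynomially Equivalent to Inverting Injective Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reed-Solomon (RS) codes can approach the half-Singleton bound for insertion and deletion (ins-del) errors. We ask whether every such code has an efficient decoder, possibly one designed for that code alone. For every rate $R<1/2$ and every $\varepsilon>0$, we reduce the inversion of any injective Boolean circuit, in randomized quasi-polynomial time, to correcting only $n/2^{(\log n)^{0.99}}$ deletions in an RS code that is able to correct $(1-2R-\varepsilon)n$ ins-del errors. The code is defined over an extension field of size $n\cdot\poly(\log n)$ and does not depend on the value to be inverted. It follows that all such codes have decoding circuits of quasi-polynomial size if and only if all injective circuits have inverters of quasi-polynomial size. In particular, unless quasi-polynomial-size circuits factor products of two primes, some near-optimal RS codes have no efficient decoder for a vanishing fraction of deletions, even after unlimited preprocessing. A single efficient algorithm for all these codes would place NP in randomized quasi-polynomial time.
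\end{abstract}

\section{Introduction}
A channel that inserts or deletes symbols leaves the receiver unsure of the position from which each symbol came. Such ins-del errors occur in DNA storage~\cite{heckel}, and their correction has been studied since the work of Levenshtein~\cite{lev}. For linear codes the basic limit is the following.

\begin{theorem}[Half-Singleton bound; see \cite{cghl,cst24}]
No $[n,k]_q$ linear code with $2\le k\le n/2$ corrects more than $n-2k+1$ ins-del errors.
\end{theorem}

This limit is reached by suitable Reed-Solomon codes.

\begin{definition}[Reed-Solomon codes]
Let $\bm\alpha=(\alpha_1,\ldots,\alpha_n)$ be a vector of distinct elements of $\F_q$. The $[n,k]_q$ RS code with evaluation vector $\bm\alpha$ consists of the words $f(\bm\alpha)=(f(\alpha_1),\ldots,f(\alpha_n))$, where $f\in\F_q[X]$ and $\deg f<k$.
\end{definition}

RS codes attain the bound over large fields~\cite{cst23} and approach it over fields of linear size~\cite{cglz}. These results guarantee that the received word determines the codeword, but they do not say how to find it. Singhvi~\cite{singhvi} took up the decoding problem and gave two algorithms for $n-3$ deletions in dimension $2$. The first is \emph{universal}: it takes the evaluation vector as input and runs in cubic time. The second is \emph{tailored} to the code of~\cite{cst24}: it uses the form of the evaluation points and a precomputed table, and it runs in linear time.

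At constant rate, these two algorithms suggest two questions. Is there an efficient universal decoder for RS codes near the half-Singleton bound, as there is for RS codes in the Hamming metric? If not, does each such code at least have an efficient decoder of its own?

We call a quantity \emph{quasi-polynomial} in $n$ if it is at most $2^{(\log n)^{O(1)}}$.

\paragraph*{\textbf{Scope of this work}} Under quasi-polynomial hardness assumptions, we answer both questions in the negative. The answers remain negative when the decoder has to handle only a vanishing fraction of the errors that the code can correct. For the second question, we identify the exact assumption on which the answer depends.

\begin{theorem}[Informal]\label{thm:informal}
Fix $0<R<1/2$ and $0<\varepsilon<1-2R$. Consider the RS codes of rate $R$, over fields of size $n\cdot\poly(\log n)$, that correct $(1-2R-\varepsilon)n$ ins-del errors, and the task of decoding them from $n/2^{(\log n)^{0.99}}$ deletions.
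\begin{enumerate}
\item No universal algorithm performs this task in quasi-polynomial time, unless NP has randomized quasi-polynomial-time algorithms.
\item Each of these codes has its own decoding circuit of quasi-polynomial size if and only if each injective Boolean circuit has an inverter of quasi-polynomial size.
\end{enumerate}
Both statements also hold with insertions in place of deletions.
\end{theorem}

The hard codes are built for the purpose, over extension fields of polylogarithmic characteristic. The theorem does not prevent other, well-chosen RS codes from being efficiently decodable. It shows that, under the stated assumptions, the RS structure and a near-optimal ins-del distance are not enough.

\paragraph*{\textbf{Outline}} Section~\ref{sec:related} describes earlier work and the ideas we take from it. Section~\ref{sec:prelim} fixes notation and states the tools we quote. Section~\ref{sec:reduction} contains the reduction (Theorem~\ref{thm:main}) and derives the two parts of Theorem~\ref{thm:informal} as Corollaries~\ref{cor:np} and~\ref{cor:equiv}. Section~\ref{sec:conclusion} lists what the reduction does not cover.

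\section{Related Works}\label{sec:related}
\subsection{Decoding against Substitution Errors}
Every RS code can be decoded in polynomial time up to half its Hamming distance, and list decoded up to the Johnson radius~\cite{sudan,gs}. Over prime fields, list decoding is now possible up to capacity~\cite{bcpzz}. The hardness results for RS codes in~\cite{gv,ggg,wz} therefore concern radii beyond the unique decoding radius.

For general linear codes, Bruck and Naor~\cite{bn} showed that maximum-likelihood decoding stays hard when the code may be preprocessed. Kudria and Luo~\cite{kl} recently showed that, over any fixed finite field, the decision problem of decoding within a fixed fraction (at most one half) of the minimum distance is equivalent to satisfiability of circuits that accept at most one input. Our Corollary~\ref{cor:np} is in the same spirit, but it concerns codes whose unique decoding in the Hamming metric is easy.

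\subsection{RS Codes against Ins-del Errors}
Con, Shpilka and Tamo proved that RS codes can attain the half-Singleton bound~\cite{cst23}, and determined the optimal order of the field size for $k=2$~\cite{cst24}. Con, Guo, Li and Zhang~\cite{cglz} showed that random RS codes over linear-size fields correct $(1-\varepsilon)n-2k+1$ ins-del errors.

Following~\cite{singhvi}, two universal decoders appeared for higher dimensions. Banerjee, Con, Wachter-Zeh and Yaakobi~\cite{bcwy} use list recovery to correct $t$ errors in polynomial time when $tk=O(n)$. Fan, Kuijper and Zhu~\cite{fkz} reach the full correction radius of any MDS code in time $O(n^{k+3})$ for fixed $k$. At constant rate, the first handles a bounded number of errors and the second is not polynomial. We know of no earlier hardness result for near-optimal RS codes far inside their correction radius, or for ins-del decoders tailored to the code.

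\subsection{Techniques Taken from Earlier Work}
Several ingredients come from probabilistically checkable proofs: the linearization of quadratic equations and the use of curves through prescribed points~\cite{almss}, partial-sum polynomials~\cite{lfkn}, and the line-point test, in the form proved in~\cite{hkss}. Lemma~\ref{lem:split} uses interpolation in the manner of Sudan~\cite{sudan}. Lemma~\ref{lem:lift} follows the strategy of~\cite{cglz}, in which the evaluation points are exposed one at a time for each fixed alignment. Worst-case hardness of inverting injective functions is the notion of one-wayness studied by Grollmann and Selman~\cite{grollmann}; we use its nonuniform, quasi-polynomial version.

\section{Notations and Preliminaries}\label{sec:prelim}
Logarithms are to base $2$ unless a base is shown. The degree of a multivariate polynomial is its total degree. An \emph{alignment} of two words is a sequence of index pairs that increases strictly in both coordinates. A pair is a \emph{match} if the two symbols it points to are equal. We write $\LCS(\bm x,\bm y)$ for the largest number of matches in an alignment. A code of length $n$ corrects $t$ ins-del errors exactly when $\LCS(\bm c,\bm c')<n-t$ for all distinct codewords $\bm c,\bm c'$.

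\begin{definition}
A \emph{circuit} $\Phi$ of size $s$ has $s$ gates, each an input or a NAND gate. One gate is marked as the accepting gate, and some (possibly none) as output gates. An input $w$ is \emph{accepted} if the accepting gate has value $1$, and $\Phi(w)$ is the list of output values. The circuit is \emph{injective} if distinct accepted inputs have distinct outputs. An \emph{inverter} is a circuit that maps $\Phi(w)$ to $w$ for every accepted $w$.
\end{definition}

We use the Schwartz-Zippel lemma without comment: a nonzero polynomial of degree $D$ vanishes on at most a $D/a$ fraction of a product of sets that each have size at least $a$. We also need a standard counting bound.

\begin{lemma}\label{lem:count}
Attach to each point $x$ of a finite set a set $S(x)$ of size at most $\Lambda$, where $\Lambda\ge1$, and let $0<\theta\le1$. Consider a family of functions $b$, each satisfying $b(x)\in S(x)$ on at least a $\theta$ fraction of the points. If any two of them agree on at most a $\theta^2/(5\Lambda)$ fraction, then the family has at most $2\Lambda/\theta$ members.
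\end{lemma}
\begin{proof}
Otherwise take $j=\lceil2\Lambda/\theta\rceil\le3\Lambda/\theta$ members. By inclusion-exclusion, the average number of elements of $S(x)$ that they attain at $x$ is at least $j\theta-j^2\theta^2/(10\Lambda)>\Lambda$, which is impossible.
\end{proof}

\subsection{Two Algebraic Tools}
\begin{proposition}[Line-point test {\cite[Theorem 1.5]{hkss}}]\label{prop:ldt}
There is an absolute constant $\tau\in(0,1]$ with the following property. Let $f:\F_p^{m}\to\F_p$ and $(D/p)^\tau<\theta<1$. Let $a$ be the average, over all lines, of the largest fraction of the line on which $f$ agrees with a univariate polynomial of degree at most $D$. If $a>\theta$, then $f$ agrees with some $m$-variate polynomial of degree at most $D$ on at least an $a-\theta$ fraction of $\F_p^m$.
\end{proposition}

\begin{proposition}[L\"uroth's theorem for polynomials; see {\cite[Chapter 1]{schinzel}}]\label{prop:luroth}
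Let $\mathbb K$ be a field. A field between $\mathbb K$ and $\mathbb K(X)$ that contains a nonconstant polynomial equals $\mathbb K(Q)$ for a polynomial $Q$. Moreover, $\mathbb K(Q)\cap\mathbb K[X]=\mathbb K[Q]$.
\end{proposition}

\section{Our Reduction}\label{sec:reduction}
The decoders of~\cite{singhvi} work because three received symbols reveal their own positions. An arithmetic progression has the opposite property. If the function $t+A$ is read along $t=0,1,2,\ldots$, then the constant $A$ only shifts the word, and a few deletions at the ends erase it.

We encode an input $w$ as a low-degree polynomial $A_w(x)$ and read $t+A_w(x)$ along progressions with many directions. The directions are chosen so that, after a few deletions, the word depends on $\Phi(w)$ alone. The difficulty is to keep the distance of the code large, since it contains many polynomials other than these. We first build a \emph{base word} of evaluation points, with repetitions, on which any two distinct low-degree polynomials have a short common subsequence. We then replace the repeated points by distinct ones in a larger field.

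Fix $R$, $\varepsilon$ and $\delta=\varepsilon/24$. Let $\Phi$ be a circuit of size $s$ and let $B\ge2$ be an integer. Put
\[
r=\lceil\log(s+1)\rceil+1,\quad \nu=2r,\quad m=3\nu+1,\quad d=12\nu+61,\quad D=m(d+1).
\]
Let $p$ be the least prime with $p\ge D^{20/\tau}$, and put $\F=\F_p$ and $N=p^{m+1}$. Thus $p\ge D^{20}$ and $p\le(\log s)^{O(1)}$. Throughout, $s$ is large in terms of $R$ and $\varepsilon$. Asymptotic notation refers to $s\to\infty$, and is uniform in $\Phi$, in $B$ and in the polynomials under discussion.

\subsection{Encoding the Circuit}
Give gate $i$ a variable $Y_i$. Consider the polynomials $Y_i^2-Y_i$ for all $i$, the polynomials $Y_i+Y_jY_l-1$ for each NAND gate $i$ with inputs $j,l$, and $Y_i-1$ for the accepting gate. Their common zeros in $\F^s$ are the vectors of gate values of the accepted inputs. Let $\cU$ be the space of linear functionals on the polynomials of degree at most $2$ in $Y_1,\ldots,Y_s$ that vanish on all of these. Evaluation at the gate values of an accepted input $w$ is an element $u_w\in\cU$.

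Label each $\bm i\in\{0,1\}^r$ by an element $Y_{(\bm i)}$ of $\{1,Y_1,\ldots,Y_s\}$. We require that every label occurs, that $Y_{(\bm 0)}=1$, and that the labels with $i_r=0$ are exactly $1$ and the output variables. For $\xi,\xi'\in\F^r$ and $u\in\cU$, define
\[
\ell_\xi=\sum_{\bm i}\xi_1^{i_1}\cdots\xi_r^{i_r}\,Y_{(\bm i)},\qquad H_u(\xi,\xi')=u(\ell_\xi\ell_{\xi'}).
\]
Then $\ell_0=1$, and $H_u$ is a multilinear polynomial in $\nu$ variables that determines $u$. Choose a projection of the space of multilinear polynomials onto $\{H_u:u\in\cU\}$, and write it as
\begin{equation}\label{eq:proj}
H\longmapsto\sum_{\zeta\in\{0,1\}^\nu}K(\,\cdot\,,\zeta)H(\zeta)
\end{equation}
with $K$ multilinear in $2\nu$ variables. Let $\zeta^{i\to a}$ denote $\zeta$ with its $i$th coordinate set to $a$. For $\eta,\zeta\in\F^\nu$, put
\[
h_0(\eta,\zeta)=K(\eta,\zeta)H_u(\zeta),\qquad h_i(\eta,\zeta)=h_{i-1}(\eta,\zeta^{i\to0})+h_{i-1}(\eta,\zeta^{i\to1})\quad(1\le i\le\nu),
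\]
so that $h_\nu(\eta,\zeta)=H_u(\eta)$. The encoding of $u$ is
\[
A_u(\eta,\zeta,\kappa)=\sum_{i=0}^{\nu}\kappa_i\,h_i(\eta,\zeta),\qquad\kappa\in\F^{\nu+1}.
\]
It has $m$ variables and degree at most $m$. We write $A_w$ for $A_{u_w}$.

We next describe identities that characterize these encodings. Let $\bm e_0,\ldots,\bm e_\nu$ be the standard basis of $\F^{\nu+1}$. For a polynomial $A$ on $\F^m$ and a tuple $\omega=(\eta,\zeta,\eta',\zeta',\kappa,\kappa',y)$ with $y\in\F$, the \emph{residual} of $A$ at $\omega$ is the vector with the $\nu+2$ entries
\begin{align}
&A(\eta,\zeta,\kappa+\kappa')-A(\eta,\zeta,\kappa)-A(\eta,\zeta,\kappa')+A(\eta',\zeta',0),\label{eq:r1}\\
&A(\eta,\zeta,y\bm e_0)-A(\zeta,0,yK(\eta,\zeta)\bm e_\nu),\label{eq:r2}\\
&A(\eta,\zeta,y\bm e_i)-A(\eta,\zeta^{i\to0},y\bm e_{i-1})-A(\eta,\zeta^{i\to1},y\bm e_{i-1})+A(\eta,\zeta,0)\qquad(1\le i\le\nu).\label{eq:r3}
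\end{align}
These expressions involve $4\nu+6$ points. The residual of $A_u$ is identically zero.

\begin{lemma}\label{lem:residual}
If $\deg A\le D$ and the residual of $A$ does not depend on $\omega$, then $A=A(0)+A_u$ for some $u\in\cU$.
\end{lemma}
\begin{proof}
The residual vanishes at $\omega=0$, hence everywhere. By~\eqref{eq:r1}, $A(\eta,\zeta,0)=A(0)$ and $A-A(0)$ is additive in $\kappa$. Since $p$ is prime, $A-A(0)=\sum_i\kappa_ih_i(\eta,\zeta)$ for some functions $h_i$. Put $H=h_\nu(\cdot,0)$. By~\eqref{eq:r2} and~\eqref{eq:r3}, the $h_i$ arise from $H$ by the recursion above. Hence $H$ equals the right side of~\eqref{eq:proj}, and so $H=H_u$ for some $u\in\cU$.
\end{proof}

We now choose the values of $u$ that will be read. Let $\bm\xi=(\xi,\xi',\xi'')$, where $\xi,\xi',\xi''\in\F^r$ and $\xi''_r=0$. Put $\ell=\ell_\xi+\ell_{\xi'}$ and $\ell_{\rm out}=\ell_{\xi''}$, which is an affine form in the output variables. For $\sigma=(\sigma_1,\sigma_2)\in\F^2$, define
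\[
\Theta(y,a,b)=(1,\;y,\;a,\;b,\;a^2,\;a^3-ab),\qquad Q_\sigma=\Theta(\ell_{\rm out},\;\ell+\sigma_1,\;\ell^2+\sigma_2).
\]
The terms $\ell^3$ cancel in the last entry. Thus each entry of $Q_\sigma$ is a linear combination of $1,\ell_{\xi''},\ell_\xi,\ell_{\xi'},\ell_\xi^2,\ell_\xi\ell_{\xi'},\ell_{\xi'}^2$. Its value under $u$ therefore has the form
\begin{equation}\label{eq:seven}
\sum_{j=1}^7c_jH_u(\eta_j)=\sum_{j=1}^7A_u(\eta_j,0,c_j\bm e_\nu),
\end{equation}
where the seven points do not depend on $u$.

\begin{definition}
The \emph{probe} $X_\sigma$ given by $\bm\xi$, $\sigma$ and a triple $\bm\omega_\sigma$ of tuples $\omega$ is the following list of $d=1+42+3(4\nu+6)$ points of $\F^m$: the origin, the points in~\eqref{eq:seven} for each of the six entries of $Q_\sigma$, and the points in~\eqref{eq:r1}--\eqref{eq:r3} for each of the three tuples. The \emph{reading} $A[X_\sigma]$ of a polynomial $A$ consists of $A(0)$, the six sums of seven values of $A$, and the three residuals.
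\end{definition}

The reading is obtained from the $d$ values of $A$ by a surjective linear map $\lambda$, which is the same for all probes. For an accepted input $w$,
\begin{equation}\label{eq:reading}
A_w[X_\sigma]=\bigl(0,\;\Theta(u_w(\ell_{\rm out}),\,\sigma_1+u_w(\ell),\,\sigma_2+u_w(\ell)^2),\;0\bigr).
\end{equation}
Here $u_w(\ell_{\rm out})$ is determined by $\Phi(w)$, and the remaining dependence on $w$ is a translation of $\sigma$. Nevertheless, readings distinguish any two polynomials, even when $\sigma$ is unknown.

\begin{lemma}\label{lem:probe}
Let $\Phi$ be injective, let $A\ne A'$ have degree at most $D$, and fix $\sigma$. Choose $\bm\xi$ and all triples $\bm\omega_{\sigma'}$, $\sigma'\in\F^2$, uniformly and independently. Then the probability that $A[X_\sigma]=A'[X_{\sigma'}]$ for some $\sigma'\ne\sigma$ is at most $D^6/p$.
\end{lemma}
\begin{proof}
Residuals have degree at most $D^2$ in $\omega$. If the residual of $A$ or of $A'$ is nonconstant, the probability is at most $p^2(D^2/p)^3$. Otherwise $A=A(0)+A_u$ and $A'=A'(0)+A_{u'}$ by Lemma~\ref{lem:residual}. Equal readings then force $A(0)=A'(0)$, so that $u\ne u'$, and also $u(Q_\sigma)=u'(Q_{\sigma'})$.

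For affine forms $a,a'$, put $\Cov_u(a,a')=u(1)u(aa')-u(a)u(a')$. This symmetric bilinear form vanishes when an argument is constant. Take $a=\ell+\sigma_1$ and $b=\ell^2+\sigma_2$. Then $a^2-b=2\sigma_1\ell+\sigma_1^2-\sigma_2$ is affine, and
\[
\Cov_u(a,a)=\Cov_u(\ell,\ell),\qquad\Cov_u(a,a^2-b)=2\sigma_1\Cov_u(\ell,\ell).
\]
The left sides are fixed functions of the vector $u(Q_\sigma)$. Hence $\Cov_u(\ell,\ell)=\Cov_{u'}(\ell,\ell)$. If this value is nonzero, then $\sigma_1=\sigma_1'$, and the entries $1,a,a^2$ give $u(\ell^2)=u'(\ell^2)$. If $u(1)=0$, the entry $b$ gives the same equality. So one of the following holds, and neither mentions $\sigma'$.

\textbf{Case I:} $u(\ell^2)=u'(\ell^2)$.

\textbf{Case II:} $u(1)=u'(1)\ne0$, $\;\Cov_u(\ell,\ell)=\Cov_{u'}(\ell,\ell)=0$, and $u(\ell_{\rm out})=u'(\ell_{\rm out})$.

If $E$ is a nonzero symmetric bilinear form on the affine forms, then $E(\ell,\ell)$ is a nonzero polynomial in $(\xi,\xi')$, of degree at most $2r$. Indeed, if it were zero, setting $\xi=\xi'$ would give $E(\ell_\xi,\ell_\xi)\equiv0$, hence $E(\ell_\xi,\ell_{\xi'})\equiv0$ and $E=0$. Therefore Case~I has probability at most $2r/p$. So does Case~II, unless $u(1)=u'(1)\neq 0$ and both $\Cov_u$ and $\Cov_{u'}$ are zero. In that event $u/u(1)$ and $u'/u(1)$ are evaluations at two distinct points of $\F^s$. These points are common zeros of the circuit polynomials, so they come from two distinct accepted inputs. Their outputs differ, and $u(\ell_{\rm out})=u'(\ell_{\rm out})$ has probability at most $r/p$. The total is at most $4r/p\le D^6/p$.
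\end{proof}

\subsection{Random Patches}
The points of a probe are far from uniformly distributed, so we reach them through a random low-degree image of $\F^6$. Write $\rho=(\rho_0,\bar\rho)\in\F\times\F^5$, and put
\[
Z(\rho_0)=\prod_{j=1}^d(\rho_0-j),\qquad\Omega=\{\rho:Z(\rho_0)\ne0\}.
\]
Given a list of $d$ points in $\F^{m'}$, let $\chi$ be the curve of degree less than $d$ that visits them at $\rho_0=1,\ldots,d$. A \emph{random patch} through the list is the map
\[
\Pi(\rho)=\chi(\rho_0)+Z(\rho_0)V(\bar\rho),
\]
where $V:\F^5\to\F^{m'}$ is a uniformly random affine map. It has degree at most $d+1$. For $\rho,\rho'\in\Omega$ with $\bar\rho\ne\bar\rho'$, the points $\Pi(\rho)$ and $\Pi(\rho')$ are uniform and independent.

Let $W$ be the space of polynomials in $\rho$ of degree at most $D$. For a polynomial $b(\rho)$, write $\lambda(b)=\lambda(b(1,0),\ldots,b(d,0))$, and let $W_0=\{b\in W:\lambda(b)=0\}$. The map $\lambda$ is surjective on $W$. If $\Pi$ passes through $X_\sigma$, then $\lambda(A\circ\Pi)=A[X_\sigma]$ for every $A$, and $A_w\circ\Pi\in W$.

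\begin{lemma}\label{lem:patch}
Let $m'\in\{m,2m\}$, and let $S(x)\subseteq\F$ have size at most $D^2$ for each $x\in\F^{m'}$. Let $\cL$ be the set of polynomials $\hat b$ of degree at most $D$ with $\Pr_x[\hat b(x)\in S(x)]\ge D^{-4}$. Then $|\cL|\le2D^6$. Moreover, with probability $1-O(p^{-3})$, a random patch $\Pi$ through any fixed list has this property: every $b\in W$ with $\Pr_{\rho\in\Omega}[b(\rho)\in S(\Pi(\rho))]\ge\delta/4$ equals $\hat b\circ\Pi$ for some $\hat b\in\cL$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:count} bounds $|\cL|$. Let $S^\circ(x)=S(x)\setminus\{\hat b(x):\hat b\in\cL\}$. Split $S^\circ$ into $D^2$ partial functions, and complete each by the value $x_1^{D+1}$ where it is undefined. Each completed function agrees with any polynomial of degree at most $D$ on at most a $D^{-4}+(D+1)/p\le2D^{-4}$ fraction of the points. By Proposition~\ref{prop:ldt} with $\theta=D^{-4}$, its average agreement on lines is at most $3D^{-4}$.

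For a parametrized line $y\mapsto x+yx^*$, define its \emph{score} as the maximum of $\Pr_y[g(y)\in S^\circ(x+yx^*)]$ over polynomials $g$ of degree at most $D$. For uniform $x,x^*$, the expected score is at most $3D^{-2}+p^{-m'}=o(1)$.

Average the score over the lines $y\mapsto\Pi(\rho_0,\bar\rho+y\bar\rho^*)$, with $(\rho_0,\bar\rho)\in\Omega$ and $\bar\rho^*\in\F^5$. This average has expectation $o(1)$. Two such lines are independent whenever their two directions $\bar\rho^*$ and the difference of their two base points $\bar\rho$ are linearly independent in $\F^5$. This fails for an $O(p^{-3})$ fraction of the pairs, so the variance is $O(p^{-3})$. By Chebyshev's inequality, the average is at most $\delta/8$ with probability $1-O(p^{-3})$.

In that event, every $b\in W$ satisfies $b(\rho)\in S^\circ(\Pi(\rho))$ on at most a $\delta/8$ fraction of $\Omega$. A polynomial $b$ as in the statement thus agrees with some $\hat b\circ\Pi$, $\hat b\in\cL$, on at least a $\delta/(16D^6)$ fraction. Both have degree at most $D^2$, and this fraction exceeds $2D^2/p$. Hence they are equal.
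\end{proof}

\subsection{The Base Word}
Identify $\F_N$ with $\F^m\times\F$ by an $\F$-linear bijection, and write its elements as $(x,t)$. Each coordinate has the form $\mathrm{Tr}_{\F_N/\F}(cX)$, which is an additive polynomial of degree $N/p$. Substituting these polynomials into $t+A(x)$ gives a univariate polynomial $P_A\in\F_N[X]$. With $\jmath\in\F_N$ denoting the element $(0,1)$, it satisfies
\begin{equation}\label{eq:PA}
\deg P_A\le\max(1,\deg A)\,N/p,\qquad P_A(X+\jmath)=P_A(X)+1.
\end{equation}
We write $P_w$ for $P_{A_w}$.

\begin{construction}\label{con:base}
Let $h=\dim W_0+3$ and $T=2hpB$, and fix a basis $v_3,\ldots,v_{h-1}$ of $W_0$. A \emph{seed} consists of
\begin{itemize}
\item a choice of $\bm\xi$;
\item for each $\sigma\in\F^2$, a triple $\bm\omega_\sigma$ and an affine map $V_\sigma$, which give a patch $\Pi_\sigma$ through $X_\sigma$;
\item polynomials $g_0\in W$ and $v_h\in W_0$.
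\end{itemize}
Discard the seeds for which some $\Pi_\sigma$ takes the value $0$ on $\Omega$. For $z\in\mathbb Z^h$, put
\[
\sigma(z)=(z_1,z_2)\bmod p,\qquad g_z=g_0+z_3v_3+\cdots+z_hv_h .
\]
Let $N_0$ be $T^h$ times the number of remaining seeds, and let $N_1=N^3N_0$. For each remaining seed, draw a \emph{sample} $\rho^{(1)},\ldots,\rho^{(N_1)}$ of uniform elements of $\Omega$, with all draws independent. The \emph{column} of this seed with index $z$ is the word
\[
\Bigl(\bigl(\Pi_{\sigma(z)}(\rho^{(i)}),\;g_z(\rho^{(i)})\bigr)\Bigr)_{i=1}^{N_1}\in(\F_N^*)^{N_1}.
\]
The \emph{block} of the seed lists its columns for $z\in\{0,\ldots,T-1\}^h$ in lexicographic order. The \emph{base word} $\bm\beta$ is the concatenation of all blocks. It has $N_0$ columns and length $M=N_0N_1$.
\end{construction}

The discarded seeds form at most a $p^{8-m}=o(1)$ fraction. We may therefore bound probabilities for a fully uniform seed, at the cost of a factor $1+o(1)$. For a uniform seed and fixed $z$, the pair $(g_z,v_h)$ is uniform in $W\times W_0$ and independent of the probes and patches.

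\begin{lemma}\label{lem:hide}
Let $w$ be accepted. From $\Phi(w)$ and the data of Construction~\ref{con:base}, one can compute in time $\poly(M)$ a word obtained from $P_w(\bm\beta)$ by at most $M/B$ deletions, and a word obtained from it by at most $M/B$ insertions.
\end{lemma}
\begin{proof}
Fix a seed and a linear right inverse $\iota$ of $\lambda$, with values in $W$. For $z\in\mathbb Z^h$, put
\[
y_z=\iota\bigl(0,\Theta(u_w(\ell_{\rm out}),z_1,z_2),0\bigr)+g_z\in W.
\]
This polynomial can be computed from $\Phi(w)$. On column $z$, the values of $P_w$ are the values of $A_w\circ\Pi_{\sigma(z)}+g_z$ on the sample.

Let $a_1,a_2\in\{0,\ldots,p-1\}$ represent $u_w(\ell)$ and $u_w(\ell)^2$. By~\eqref{eq:reading}, the polynomials $A_w\circ\Pi_{\sigma(z)}+g_z$ and $y_{z+(a_1,a_2,0,\ldots,0)}$ have the same image under $\lambda$. Their difference is thus an element of $W_0$, and it depends only on $(z_1,z_2)$. Hence
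\[
A_w\circ\Pi_{\sigma(z)}+g_z=y_{\pi(z)},\qquad\pi(z)=z+(a_1,a_2,a_3,\ldots,a_{h-1},0),
\]
where $a_3,\ldots,a_{h-1}\in\{0,\ldots,p-1\}$ depend only on $(z_1,z_2)$. The map $\pi$ preserves lexicographic order. The image of $\{0,\ldots,T-1\}^h$ contains the box $\{p,\ldots,T-1\}^h$ and lies in the box $\{0,\ldots,T+p-1\}^h$. Evaluating the $y_z$ on the sample, for $z$ in the smaller or the larger box, gives a subsequence or a supersequence of the values of $P_w$ on the block. Finally, $(1-p/T)^h\ge1-1/B$ and $(1+p/T)^h\le1+1/B$.
\end{proof}

\subsection{Distance on the Base Word}
Call a univariate polynomial \emph{admissible} if it has degree at most $3mN/p$ and coefficients in the algebraic closure $\mathbb K$ of $\F_N$. Two distinct admissible polynomials agree on at most a $3m/p$ fraction of $\F_N$. This subsection proves the following.

\begin{proposition}\label{prop:base}
Let $\Phi$ be injective. With probability $1-o(1)$ over the samples, no symbol occurs in $\bm\beta$ more than $3M/N$ times, and $\LCS(F(\bm\beta),G(\bm\beta))\le6\delta M$ for all distinct admissible $F,G$.
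\end{proposition}

As a function of $(x,t)$, an admissible polynomial need not have low degree. The polynomials to which Lemma~\ref{lem:probe} is applied must therefore be extracted from the alignment.

Fix distinct nonconstant admissible $F$ and $G$. Call $G$ \emph{flat} if $G(X+\jmath)=G(X)$, and in that case put $G^*=G$. If $G$ is not flat, then $G(X+a\jmath)\ne G(X)$ for every $a\in\F^*$, because $p$ is prime. A random point $(x,t)$ then shares its value with at most $3m$ other points $(x,t')$ on average. Define the function $G^*$ on $\F_N$ by giving a new symbol, used nowhere else, to each point that shares its value with $D$ or more such points. This changes at most a $3m/D=o(1)$ fraction of the values of $G$. It ensures that
\begin{equation}\label{eq:light}
\text{if $G$ is not flat, then for each $x$, the function $G^*(x,\cdot)$ takes each value at most $D$ times.}
\end{equation}

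\begin{lemma}\label{lem:split}
Suppose that $G$ is not flat. Let $\hat b(x,x')$ have degree at most $D$, and suppose that
\[
\Pr_{x,x',t}\bigl[F(x,t)=G^*(x',t+\hat b(x,x'))\bigr]\ge\theta,\qquad\theta=\delta D^{-4}/4 .
\]
Then $\hat b(x,x')=A(x)-A'(x')$ for two \emph{distinct} polynomials $A,A'$ of degree at most $D$.
\end{lemma}
\begin{proof}
By the Cauchy-Schwarz inequality, for uniform $x,x',x'',t$ we have $G^*(x',t+\hat b(x,x'))=G^*(x'',t+\hat b(x,x''))$ with probability at least $\theta^2$. Condition on $x'$, $x''$ and $t+\hat b(x,x'')$, which leaves $x$ uniform. By~\eqref{eq:light}, the event confines $\hat b(x,x')-\hat b(x,x'')$ to a set of size at most $D$. This has probability at most $D^2/p$, unless that difference is constant in $x$. If a monomial of $\hat b$ involves both groups of variables, the difference is constant in $x$ for at most a $D/p$ fraction of the pairs $(x',x'')$. We would get $\theta^2\le(D^2+D)/p$, which is false. Hence $\hat b=A(x)-A'(x')$.

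Suppose that $A=A'$, and let $P=P_A$. The fibers of $P:\F_N\to\F$ have equal size. The hypothesis implies that $F(\alpha)=G(\alpha')$ with probability at least $\theta$, where $\alpha,\alpha'$ are independent uniform points of a random fiber. Let $\psi(y)$ be the most frequent value of $F$ on the fiber over $y$. Then $F(\alpha)=\psi(P(\alpha))$ for at least $\theta N$ points $\alpha$.

By counting monomials, some nonzero bivariate polynomial $\Psi$ of degree at most $\sqrt{2p}$ vanishes at the $p$ points $(y,\psi(y))$. The polynomial $\Psi(P,F)$ has degree at most $\sqrt{2p}\,DN/p<\theta N$, so it is zero. Thus $j=[\mathbb K(P,F):\mathbb K(P)]$ is less than $p$. By Proposition~\ref{prop:luroth}, $\mathbb K(P,F)=\mathbb K(Q)$ and $P=P_0(Q)$, where $Q$ and $P_0$ are polynomials and $\deg P_0=j$.

Put $\tilde Q=Q(X+\jmath)$. By~\eqref{eq:PA}, $P_0(\tilde Q)-P_0(Q)=1$. The left side is $\tilde Q-Q$ times a polynomial of degree exactly $(j-1)\deg Q$, because $\tilde Q$ and $Q$ have the same leading term and $p\nmid j$. Hence $j=1$ and $F\in\mathbb K[P]$. The same argument gives $G\in\mathbb K[P]$. Both are then constant on the fibers of $P$, so they agree on at least a $\theta>3m/p$ fraction of $\F_N$. This contradicts $F\ne G$.
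\end{proof}

For a seed, indices $\sigma,\sigma'\in\F^2$ and polynomials $g,g'\in W$, put
\[
\agr_{\sigma,\sigma'}(g,g')=\Pr_{\rho\in\Omega}\bigl[F(\Pi_\sigma(\rho),g(\rho))=G^*(\Pi_{\sigma'}(\rho),g'(\rho))\bigr].
\]
Let $J=\lceil8/\delta^2\rceil$. Call column $z$ of a seed \emph{anchored} if there are $\sigma'\in\F^2$, $g'\in g_z+W_0$ and $1\le i,j\le J$ such that
\begin{equation}\label{eq:anchor}
\agr_{\sigma(z),\sigma'}(g_z,g')\ge\delta\qquad\text{and}\qquad\agr_{\sigma(z),\sigma'}(g_z+iv_h,\;g'+jv_h)\ge\delta .
\end{equation}
This notion does not involve the samples. We will see that a long common subsequence produces many anchored columns.

\begin{lemma}\label{lem:anchor}
If $\Phi$ is injective, then only $o(N_0)$ columns are anchored.
\end{lemma}
\begin{proof}
Fix $z$ and choose a uniform seed. Write $\sigma=\sigma(z)$, $g=g_z$ and $v=v_h$. We show that column $z$ is anchored with probability $o(1)$.

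\textbf{Case I:} $G$ is flat.\\
Then $\agr_{\sigma,\sigma'}(g,g')=\agr_{\sigma,\sigma'}(g,g)$. For fixed $\rho$ and $\sigma'$, the event in this agreement has probability at most $3m/p$. For $\sigma'=\sigma$ this holds because $F\ne G$, and for $\sigma'\ne\sigma$ because $G$ is nonconstant. The events for $\rho$ and $\rho'$ are independent when $\bar\rho\ne\bar\rho'$. By Chebyshev's inequality, the agreement reaches $\delta$ with probability $O(p^{-5})$. There are $p^2$ choices of $\sigma'$, so the claim follows.

\textbf{Case II:} $G$ is not flat.\\
\emph{Step 1: an affine relation.} Fix the patches and $g$. By~\eqref{eq:light} and Lemma~\ref{lem:count}, for each $\sigma'$ at most $2D/\delta$ polynomials $g'$ satisfy the first inequality in~\eqref{eq:anchor}. Fix such $\sigma',g'$ and also $i,j$. Put $\mu=j/i\in\F^*$ and $b=g'-\mu g$.

The space $W_0$ contains $Z(\rho_0)$ times every affine function of $\rho$. Hence the values $v(\rho)$, $\rho\in\Omega$, are uniform and pairwise independent. As $v$ varies, the second agreement in~\eqref{eq:anchor} thus has variance at most $1/|\Omega|=O(p^{-6})$, and its mean is
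\begin{equation}\label{eq:mean}
\Pr_{\rho,t}\bigl[F(\Pi_\sigma(\rho),t)=G^*(\Pi_{\sigma'}(\rho),\mu t+b(\rho))\bigr].
\end{equation}
There are $O(Dp^2)$ choices of $(\sigma',g',i,j)$. So, outside an event of probability $o(1)$, an anchored column yields $\sigma'$, $\mu$ and $b\in W$ for which~\eqref{eq:mean} is at least $\delta/2$ and
\begin{equation}\label{eq:lambda}
\lambda(b)=(1-\mu)\lambda(g).
\end{equation}
The last equation holds because $g'-g\in W_0$.

\emph{Step 2: a global polynomial.} For each of the at most $J^2$ values of $\mu$, let
\[
S_\mu(x,x')=\bigl\{a\in\F:\Pr_t[F(x,t)=G^*(x',\mu t+a)]\ge\delta/4\bigr\}.
\]
By~\eqref{eq:light}, $|S_\mu(x,x')|\le4D/\delta\le D^2$. Let $\cL_\mu$ and $\cL_\mu'$ be the lists that Lemma~\ref{lem:patch} gives for $S_\mu(x,x')$ on $\F^{2m}$ and for $S_\mu(x,x)$ on $\F^m$. They do not depend on the seed.

Since~\eqref{eq:mean} is at least $\delta/2$, we have $b(\rho)\in S_\mu(\Pi_\sigma(\rho),\Pi_{\sigma'}(\rho))$ on at least a $\delta/4$ fraction of $\Omega$. For $\sigma'\ne\sigma$, the pair $(\Pi_\sigma,\Pi_{\sigma'})$ is a random patch in $\F^{2m}$. Apply Lemma~\ref{lem:patch} for all $\mu$ and $\sigma'$. Outside an event of probability $O(1/p)$, we obtain
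\[
\sigma'\ne\sigma\text{ and }b=\hat b\circ(\Pi_\sigma,\Pi_{\sigma'})\text{ with }\hat b\in\cL_\mu,\qquad\text{or}\qquad\sigma'=\sigma\text{ and }b=\hat b\circ\Pi_\sigma\text{ with }\hat b\in\cL_\mu'.
\]

\emph{Step 3: excluding the listed polynomials.} There are $O(p^2D^6)$ such candidates $b$, and they do not depend on $g$. The vector $\lambda(g)$ is uniform over at least $p^7$ values. Hence the probability that~\eqref{eq:lambda} holds for a candidate with $\mu\ne1$ is $o(1)$.

For $\mu=1$, equation~\eqref{eq:lambda} says that $\lambda(b)=0$. Each $\hat b\in\cL_1$ satisfies the hypothesis of Lemma~\ref{lem:split}, so $\hat b=A(x)-A'(x')$ with $A\ne A'$. Then $\lambda(b)=0$ means that $A[X_\sigma]=A'[X_{\sigma'}]$. Each $\hat b\in\cL_1'$ is nonzero, since otherwise $F$ and $G$ would agree on at least a $\delta D^{-4}/4$ fraction of $\F_N$. Then $\lambda(b)=0$ means that $\hat b[X_\sigma]$ equals the reading of the zero polynomial on any other probe. Lemma~\ref{lem:probe} applies in both situations, and the total probability is at most $4D^6\cdot D^6/p=o(1)$.
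\end{proof}

It remains to pass from alignments to agreements. A column is the image of its sample under a map $\Omega\to\F_N$. Call it \emph{spread} for a function on $\F_N$ if the composition with this map takes no value on more than an $8^{-2/\delta}$ fraction of $\Omega$.

\begin{lemma}\label{lem:sample}
With probability $1-o(1)$ over the samples, the following hold.
\begin{enumerate}
\item No symbol occurs in $\bm\beta$ more than $3M/N$ times.
\item Take any two functions on $\F_N$, and for each a column that is spread for it. The two resulting words have $\LCS<(a+\delta)N_1$. Here $a=0$ if the columns lie in different blocks, and otherwise $a$ is the fraction of $\Omega$ on which the two compositions agree.
\end{enumerate}
\end{lemma}
\begin{proof}
The frequency of a symbol is an average of $N_1$ independent variables in $[0,1]$, one for each sample index, and its mean is at most $2/N$. Hoeffding's inequality gives the first claim with failure probability at most $N\exp(-2N_1/N^2)=o(1)$.

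For the second claim, call an index pair \emph{diagonal} if both indices refer to the same draw. Fix an alignment of $\lceil\delta N_1/2\rceil$ nondiagonal pairs. Expose the draws in order, taking one whole sample first if the blocks differ. Each pair is decided by its later draw, and these draws are distinct. Hence all pairs are matches with probability at most $8^{-N_1}$. There are at most $4^{N_1}$ alignments. By Hoeffding's inequality, the number of diagonal matches reaches $(a+\delta/2)N_1$ with probability at most $\exp(-\delta^2N_1/2)$.

These events depend only on the equalities among the $2N$ values of the two functions. A union bound over at most $(2N)^{2N}$ equality patterns and $N_0^2$ pairs of columns finishes the proof, since $N_1=N^3N_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Assume the conclusions of Lemma~\ref{lem:sample}. If $F$ or $G$ is constant, the other takes that value in at most $(3mN/p)(3M/N)=o(M)$ positions, and we are done. So let both be nonconstant. Replacing $G$ by $G^*$ changes $o(M)$ symbols.

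For a random column and independent uniform $\rho,\rho'\in\Omega$, the two values of $F$ coincide with probability at most $(1+o(1))(p^{-5}+3m/p)$. By Markov's inequality, all but $o(N_0)$ columns are spread for $F$. The same holds for $G$, and hence for $G^*$.

Suppose that $\LCS(F(\bm\beta),G(\bm\beta))>6\delta M$. Group the matches of an optimal alignment of $F(\bm\beta)$ and $G^*(\bm\beta)$ by the pair of columns they join. By monotonicity, at most $2N_0$ pairs occur. Drop the pairs with fewer than $2\delta N_1$ matches, and those with a column that is not spread. This loses at most $4\delta M+o(M)$ matches, so at least $\delta N_0$ pairs remain. By Lemma~\ref{lem:sample}, each remaining pair lies in one block, and its indices $z,z'$ satisfy $\agr_{\sigma(z),\sigma(z')}(g_z,g_{z'})\ge\delta$.

On each side, a column belongs to at most $1/(2\delta)$ remaining pairs. We can thus greedily select at least $\delta^2N_0$ pairs that increase strictly on both sides. Consider the steps from one selected pair to the next. At most $2N_0/J\le\delta^2N_0/4$ steps advance by more than $J$ columns on some side. At most $2N_0/T=o(N_0)$ steps change the block, or a coordinate other than $z_h$, on some side. Every other step increases $z_h$ and $z_h'$ by some $1\le i,j\le J$ and changes nothing else. Since $g_{z'}-g_z\in W_0$, such a step verifies~\eqref{eq:anchor}. This gives at least $\delta^2N_0/2$ anchored columns, contradicting Lemma~\ref{lem:anchor}.
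\end{proof}

\subsection{Making the Evaluation Points Distinct}
We replace each symbol of the base word by a random preimage under the norm map $X\mapsto X^L$. Polynomials in $X^L$ see only the base word. The next lemma shows that all other pairs of polynomials behave as they would in a random RS code.

\begin{lemma}\label{lem:lift}
For every $\epsilon\in(0,1)$ there is $\epsilon_0>0$ with the following property. Let $e\ge1/\epsilon_0$ be prime, $q=N^e$, $L=(q-1)/(N-1)$, and $k\le n\le\epsilon_0q$. Let $(\beta_1,\ldots,\beta_n)\in(\F_N^*)^n$ contain no symbol more than $3n/N$ times. For $i=1,\ldots,n$, choose $\alpha_i$ uniformly among the unused solutions of $\alpha^L=\beta_i$ in $\F_q$. Then, with probability at least $1-2^{-n}$,
\[
\LCS(f(\bm\alpha),g(\bm\alpha))<2k+\epsilon n
\]
for all distinct $f,g\in\F_q[X]$ of degree less than $k$ that are not both in $\F_q[X^L]$.
\end{lemma}
\begin{proof}
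Put $\theta=48^{-2/\epsilon}/2$ and $\epsilon_0=\epsilon\theta^2/30$. The norm map $\F_q^*\to\F_N^*$ has $N-1$ fibers, each of size $L$. Since $q\le NL$, at most $3n/N\le L/2$ points of a fiber are ever used.

Every prime factor $l$ of $L$ is at least $e$. Indeed, either $N$ has order $e$ modulo $l$, or $N\equiv1$ and $L\equiv e\pmod l$. Let $f\notin\F_q[X^L]$ have degree less than $k$. The $L$th roots of unity $\zeta$ with $f(\zeta X)=f(X)$ form a proper subgroup, so there are at most $L/e$ of them. Hence at most $(q-1)L/e+kL$ pairs $(\alpha,\zeta)$ with $\alpha\in\F_q^*$ satisfy $f(\zeta\alpha)=f(\alpha)$. It follows that $f$ takes some value more than $\theta L$ times on at most $\theta^{-2}(N/e+k/L)\le2\epsilon_0N/\theta^2$ fibers.

Call a fiber \emph{crowded} for a pair $f\ne g$ if this happens for a member of the pair outside $\F_q[X^L]$, or if $f-g$ has more than $\theta L$ zeros in it. At most $5\epsilon_0N/\theta^2$ fibers are crowded. They account for at most $\epsilon n/2$ positions.

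Fix an alignment $(I_j,I'_j)$ of length $2k+\lceil\epsilon n\rceil$, and one of the following three types.
\begin{itemize}
\item Neither polynomial is in $\F_q[X^L]$. Let $\cV_0$ be the space of all pairs of degree less than $k$, and let $i_j=\max(I_j,I_j')$.
\item Only $f$ is in $\F_q[X^L]$. Let $\cV_0$ be the subspace of pairs with first member in $\F_q[X^L]$, and let $i_j=I_j'$.
\item Only $g$ is in $\F_q[X^L]$. Define $\cV_0$ symmetrically, and let $i_j=I_j$.
\end{itemize}
Let $\cV_j$ be the subspace of $\cV_{j-1}$ cut out by the equation $f(\alpha_{I_j})=g(\alpha_{I_j'})$. The values of a polynomial in $X^L$ do not depend on the random choices. Hence $\cV_j$ is determined by $\alpha_1,\ldots,\alpha_{i_j}$, and the $i_j$ increase strictly.

Condition on the points before $\alpha_{i_j}$. Call step $j$ \emph{safe} if some pair in $\cV_{j-1}$ satisfies the $j$th equation for at most $\theta L$ values of $\alpha_{i_j}$ in its fiber. At a safe step, $\cV_j=\cV_{j-1}$ has conditional probability at most $2\theta$.

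Suppose that a pair $f\ne g$ of the chosen type satisfies all the equations. It lies in every $\cV_j$, so each unsafe step uses a fiber that is crowded for it. Thus at most $\epsilon n/2$ steps are unsafe. The dimension drops at most $2k$ times. Therefore at least $\epsilon n/2$ safe steps have $\cV_j=\cV_{j-1}$, and this has probability at most $2^n(2\theta)^{\epsilon n/2}=24^{-n}$. A union bound over three types and at most $4^n$ alignments gives $3\cdot6^{-n}\le2^{-n}$.
\end{proof}

\subsection{The Reduction and Its Consequences}
Algorithm~\ref{alg:code} assembles the code, and the theorem after it states its guarantees. Let $\epsilon_0$ be the constant of Lemma~\ref{lem:lift} for $\epsilon=\varepsilon/2$.

\begin{algorithm}[H]
\caption{The RS Code of a Circuit}\label{alg:code}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A circuit $\Phi$ of size $s$ and an integer $B\ge2$}
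\Output{An $[n,k]_q$ RS code $\cC$}
Build the base word $\bm\beta$ of length $M$ by Construction~\ref{con:base}. If a symbol occurs more than $3M/N$ times, report failure.\;
Let $e$ be the least prime with $e\ge\max(1/\epsilon_0,\,1+\log_NM)$. Put $q=N^e$ and $L=(q-1)/(N-1)$.\;
Let $n$ be the least multiple of $M$ with $Rn\ge2mNL/p$, and put $k=\lceil Rn\rceil$.\;
Let $(\beta_1,\ldots,\beta_n)$ consist of $n/M$ copies of $\bm\beta$, and choose $\bm\alpha$ as in Lemma~\ref{lem:lift}.\;
\Return the $[n,k]_q$ RS code with evaluation vector $\bm\alpha$.\;
\end{algorithm}

\begin{theorem}[Formal]\label{thm:main}
There is an absolute constant $c$ such that the following holds for all $0<R<1/2$ and $0<\varepsilon<1-2R$, all sufficiently large $s$, and all integers $B\ge2$. Let $\Phi$ be an injective circuit of size $s$. With probability $1-o(1)$, Algorithm~\ref{alg:code} outputs, in time $\poly(n)$, an $[n,k]_q$ RS code $\cC$ with these properties.
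\begin{enumerate}
\item $k=\lceil Rn\rceil$, $\;s\le n\le B^{(\log s)^c}$, and $q\le n(\log n)^c$.
\item $\cC$ corrects $\lfloor(1-2R-\varepsilon)n\rfloor$ ins-del errors.
\item Each accepted input $w$ has a codeword $\bm c_w\in\cC$ from which $w$ can be computed in time $\poly(n)$. From $\Phi(w)$ one can compute, in time $\poly(n)$, a word obtained from $\bm c_w$ by at most $n/B$ deletions, and a word obtained from $\bm c_w$ by at most $n/B$ insertions. These computations may use $\Phi$, $B$ and the random choices of the algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
The quantities $p$, $h$, $\log N$ and the logarithm of the number of seeds are bounded by fixed powers of $\log s$. Hence $\log M\le(\log s)^{O(1)}\log B$. By Bertrand's postulate, $q\le N^{O(1/\epsilon_0)}M^2$. Since $M\le L$, we have $2mNL/p\le k\le3mNL/p$. Together with $q\le NL\le2q$, this gives
\[
n\le\frac{6m}{Rp}\,q\le\epsilon_0q\qquad\text{and}\qquad q\le pn .
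\]
Also $n\ge M\ge N\ge s$. This proves the first property. The seeds can be enumerated, and $\F_q$ can be constructed and searched, in time $\poly(n)$.

With probability $1-o(1)$, the conclusions of Proposition~\ref{prop:base} and Lemma~\ref{lem:lift} hold. Let $f\ne g$ have degree less than $k$. If they are not both in $\F_q[X^L]$, their codewords have $\LCS<2k+\varepsilon n/2$. Otherwise $f=F(X^L)$ and $g=G(X^L)$ with $F,G$ distinct and admissible. An alignment joins at most $2n/M$ pairs of copies of $\bm\beta$, so the codewords have $\LCS\le12\delta n=\varepsilon n/2$. In both cases $\LCS<(2R+\varepsilon)n$, which proves the second property.

Let $\bm c_w$ be the codeword of $P_w(X^L)$, whose degree is at most $mNL/p<k$ by~\eqref{eq:PA}. Interpolation recovers $P_w$, then $A_w$, then $H_{u_w}$, whose coefficients include the bits of $w$. The word $\bm c_w$ consists of $n/M$ copies of $P_w(\bm\beta)$. Applying Lemma~\ref{lem:hide} to each copy proves the third property.
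\end{proof}

Fix $R$ and $\varepsilon$ as in the theorem, and fix $\gamma\in(0,1)$. Call an $[n,k]_q$ RS code \emph{near-optimal} if $k=\lceil Rn\rceil$, $q\le n(\log n)^c$, and it corrects $\lfloor(1-2R-\varepsilon)n\rfloor$ ins-del errors. Put
\[
t_\gamma(n)=n/2^{(\log n)^{1-\gamma}}.
\]
We apply Theorem~\ref{thm:main} with $\log B=\lceil(\log s)^{c/\gamma}\rceil$. Then $n$ is quasi-polynomial in $s$. Moreover $\log n\le(\log B)^{1+\gamma}$, so $(\log n)^{1-\gamma}\le\log B$ and $n/B\le t_\gamma(n)$.

\begin{corollary}[Universal decoders]\label{cor:np}
Suppose that a randomized quasi-polynomial-time algorithm, given any sufficiently long near-optimal RS code and a codeword corrupted by at most $t_\gamma(n)$ deletions, returns the codeword with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{RTIME}\bigl(2^{(\log n)^{O(1)}}\bigr)$. The same holds for insertions.
\end{corollary}
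\begin{proof}
Given a satisfiable circuit, the reduction of Valiant and Vazirani~\cite{vv} adds random constraints so that, with inverse-polynomial probability, exactly one satisfying input remains. Regard the result as a circuit $\Phi$ without output gates. When exactly one input $w$ is accepted, $\Phi$ is injective and $\Phi(w)$ is the empty list. Run Algorithm~\ref{alg:code}, compute the corrupted word, run the decoder within its time bound, and extract $w$. Accept only if $w$ satisfies the original circuit. Polynomially many repetitions succeed with probability at least $1/2$, and an unsatisfiable circuit is never accepted.
\end{proof}

\begin{corollary}[Tailored decoders]\label{cor:equiv}
The following are equivalent. In each statement, one quasi-polynomial bound must serve for all the circuits or codes concerned.
\begin{enumerate}
\item Every injective circuit of size $s$ has an inverter of size quasi-polynomial in $s$.
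\item For every $t$, every $[n,k]_q$ RS code with $q\le n^2$ that corrects $t$ ins-del errors has a circuit of size quasi-polynomial in $n$ that decodes it from $t$ ins-del errors.
\item Every sufficiently long near-optimal RS code has a circuit of size quasi-polynomial in $n$ that decodes it from $t_\gamma(n)$ deletions.
\end{enumerate}
The equivalence also holds with insertions in place of deletions in the third statement.
\end{corollary}
\begin{proof}
Assume the first statement, and let a code correct $t$ ins-del errors. Consider the circuit whose input encodes a codeword $\bm c$ and a word $\bm y$ of length at most $2n$. It accepts if the encodings are canonical and $\bm y$ is within $t$ ins-del errors of $\bm c$, and it outputs $\bm y$. This circuit has size $\poly(n)$ and is injective. An inverter for it is a decoder, so the second statement follows.

The second statement implies the third, since $t_\gamma(n)\le\lfloor(1-2R-\varepsilon)n\rfloor$ and $n(\log n)^c\le n^2$ for large $n$.

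Assume the third statement, and let $\Phi$ be a large injective circuit. Fix random choices for which the conclusions of Theorem~\ref{thm:main} hold. The resulting code is near-optimal and does not depend on $w$. Compose the map from $\Phi(w)$ to the corrupted word, the decoding circuit of this code, and the map from $\bm c_w$ to $w$. This is an inverter of size quasi-polynomial in $n$, and hence in $s$.
\end{proof}

For example, a circuit that accepts pairs of primes $a\le b$ and outputs $ab$ is injective, and it has polynomial size~\cite{aks}. Unless such products can be factored by circuits of quasi-polynomial size, there is therefore an infinite family of near-optimal RS codes that no circuits of quasi-polynomial size decode from $t_\gamma(n)$ deletions.

\section{Conclusion}\label{sec:conclusion}
We showed that RS codes within $\varepsilon n$ of the half-Singleton bound can carry an arbitrary injective computation, in such a way that $o(n)$ deletions erase everything except its output. Up to quasi-polynomial overhead, the existence of small decoding circuits for all these codes is thus the same question as the existence of small inverters for all injective circuits.

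The reduction has three limitations that suggest further work.
\begin{enumerate}
\item \textbf{Size of the Reduction.} The blocklength is quasi-polynomial in the circuit size. A polynomial bound would base Corollary~\ref{cor:np}, for polynomial-time decoders, on $\mathsf{NP}\ne\mathsf{RP}$.
\item \textbf{Fewer Deletions.} Our progressions have a growing number of directions, so the number of deletions is $n^{1-o(1)}$. We do not obtain hardness for near-optimal codes at $n^{0.99}$ deletions.
\item \textbf{Other Evaluation Vectors.} The construction depends on subfields and on a carefully ordered evaluation vector. It does not apply to prime fields, to uniformly random evaluation points, or to codes that meet the half-Singleton bound exactly.
\end{enumerate}

\end{document}
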